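\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ii}{\mathrm i}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\smax}{\sigma_{\max}}

\title{Optimal Order of the Condition Number\\ of Jacobi Weighted Histopolation Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the unscaled histopolation matrices associated with the Jacobi weight of parameters $\alpha,\beta>-1$ and the Jacobi basis of parameters $(\alpha+1,\beta+1)$. We prove that their smallest spectral condition number, over all partitions of $[-1,1]$ into $N$ cells, has order
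\[
N^{\frac12+(\max\{\alpha,\beta\}-\frac32)_+}
\left(\frac{N}{\log N}\right)^{(1-\min\{\alpha,\beta\})_+},
\qquad N\to\infty,
\]
with constants depending only on $\alpha$ and $\beta$. This order is attained by merging and bisecting $O(\log N)$ cells of a cosine mesh. We also find the exact order on the cosine mesh itself, where Guessab, Nudo and Serra-Capizzano observed algebraic growth numerically. The cosine mesh is not of optimal order for any $\alpha,\beta$. For $\alpha=\beta=2$ its condition number has order $N^3$, and deleting two nodes near each endpoint lowers it to the optimal order $N$. Finally, every growth rate above the optimal one occurs for a sequence of meshes having the same singular value symbol as the cosine mesh.
\end{abstract}

\section{Introduction}\label{sec:intro}

Histopolation recovers a polynomial from its averages over the cells of a mesh. Once a weight and a basis are fixed, the sensitivity of the recovery is measured by the condition number of a square matrix, and the mesh is what remains to be chosen. Guessab, Nudo and Serra-Capizzano~\cite{GNS1} introduced the matrices $H_N$ corresponding to the Jacobi weight $(1-x)^\alpha(1+x)^\beta$ and the basis $P_j^{(\alpha+1,\beta+1)}$, and asked for inverse inequalities for them. In~\cite{GNS2} they computed the singular value symbol of $\{H_N\}_N$ on meshes generated by a fixed smooth map. In that class, only the cosine mesh gives a symbol that is nonzero almost everywhere. Their experiments indicate algebraic growth of the condition number on the cosine mesh, and exponential growth on two other meshes. By analogy with Toeplitz matrices~\cite{BG,Serra}, they suggest that the growth depends on the measure of the zero set of the symbol and on the order of its zeros, and they leave the proof open.

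Here we determine how well conditioned $H_N$ can be when the mesh is an arbitrary partition of $[-1,1]$. For all fixed $\alpha,\beta>-1$ we obtain:
\begin{itemize}
\item[-] a lower bound for the condition number on every mesh, and a mesh that attains it up to a constant factor (Theorem~\ref{thm:main});
\item[-] the exact orders of both extreme singular values on the cosine mesh, which confirm algebraic growth and show that this mesh never has optimal order (Theorem~\ref{thm:cos}).
\end{itemize}
When $\min\{\alpha,\beta\}<1$, the optimal order contains a negative power of $\log N$. The reason is a competition between the two ends of the spectrum. Clearing $K$ nodes away from an endpoint reduces the largest singular value by a power of $K$. It also costs a factor exponential in $K$ in the inverse, but only near that endpoint, where a power of $N$ is available to absorb the loss.

To our knowledge, no sharp estimate for the condition number of $H_N$ was available on any mesh. The closest results concern other bases and normalizations. Bruni Bruno and Serra-Capizzano~\cite{BS} proved exponential ill-conditioning of unweighted histopolation in the monomial basis, and bounded conditioning for integrals of second kind Chebyshev polynomials over Chebyshev segments. Further configurations with diagonal Gram matrices are given in~\cite{GNS3}. For nodal interpolation, minimizing the condition number over the nodes is a problem of Gautschi~\cite{Ga75,Ga11}, and exponential rates for Vandermonde-like matrices are obtained in~\cite{SU}. Two classical ideas enter our construction. First, stability of Lagrange interpolation in a weighted norm requires the node polynomial to match the weight~\cite{Nevai}, and a mismatch can be repaired by changing finitely many nodes near the endpoints~\cite{MM}. Second, our formula for the inverse applies a Hermite contour integral to a step function, in the spirit of the interpolation of the sign function in~\cite{HV}.

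Section~\ref{sec:setting} contains the definitions and the two theorems. Section~\ref{sec:lower} proves the bounds valid on all meshes. Sections~\ref{sec:max} and~\ref{sec:inverse} estimate $H_N$ and its inverse on modified cosine meshes and complete the proofs. Two consequences are derived in Section~\ref{sec:further}, the results are compared with the symbol in Section~\ref{sec:interp}, and Section~\ref{sec:concl} lists some remaining questions.

\section{The histopolation matrices and the main results}\label{sec:setting}

Fix $\alpha,\beta>-1$ and put $m=\min\{\alpha,\beta\}$, $M=\max\{\alpha,\beta\}$,
\[
\omega(x)=(1-x)^\alpha(1+x)^\beta,\qquad \Omega(x)=(1-x^2)\omega(x),\qquad
\lambda(x)=\frac{\Omega'(x)}{\omega(x)}=\beta-\alpha-(\alpha+\beta+2)x .
\]
A \emph{mesh} is a set of nodes $x_i=\cos t_i$ with $0=t_0<t_1<\dots<t_N=\pi$. Its cells are $s_i=[x_i,x_{i-1}]$, of length $h_i$. When we locate a cell in $[0,\pi]$, we refer to its angular interval $[t_{i-1},t_i]$. With $\varphi_j=P_j^{(\alpha+1,\beta+1)}$ in the standard normalization, let
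\[
[H_N]_{i,j}=\frac1{h_i}\int_{s_i}\varphi_{j-1}(x)\omega(x)\dd x,\qquad i,j=1,\dots,N .
\]
This is the matrix of~\cite{GNS2} with its rows in reverse order. It is nonsingular on every mesh~\cite[Thm.~2.3]{GNS1}. We write $\smax$ and $\smin$ for its extreme singular values and $\kappa_2=\smax/\smin$.

The cosine mesh $X_N^{\cos}$ has $t_i=i\pi/N$. To modify it, fix integers $\delta_1,\delta_2\ge0$ and numbers $\varepsilon_1,\varepsilon_2\in[0,1]$, and set
\[
n=N+\delta_1+\delta_2,\qquad K_l=\lfloor\varepsilon_l\log N\rfloor,\quad l=1,2 .
\]
In $X_n^{\cos}$, merge the $\delta_1+K_1+1$ cells nearest to $x=1$ into one cell, and bisect in angle each of the next $K_1$ cells. Do the same at $x=-1$ with $\delta_2$ and $K_2$. The result has $N$ cells, and we call it a \emph{modified cosine mesh}. With $(\gamma_1,\gamma_2)=(\alpha,\beta)$, we denote by $X_N^*$ the modified cosine mesh with
\begin{equation}\label{eq:choice}
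\delta_l=\begin{cases}0,&\gamma_l<3/4,\\ \lfloor\gamma_l/2\rfloor+1,&\gamma_l\ge3/4,\end{cases}
\qquad
\varepsilon_l=\begin{cases}\varepsilon,&\gamma_l<1,\\0,&\gamma_l\ge1,\end{cases}
\end{equation}
where $\varepsilon=\varepsilon(\alpha,\beta)>0$ is a small constant fixed in Section~\ref{sec:inverse}.

Throughout, $f\lesssim g$ means $f\le Cg$, and $f\asymp g$ means $f\lesssim g\lesssim f$. All estimates are for $N\ge N_0$. The constants $C$ and $N_0$ depend only on $\alpha,\beta$ and, for a modified cosine mesh, on the fixed parameters $\delta_l,\varepsilon_l$. With $(x)_+=\max\{x,0\}$, define
\[
\Theta_N=N^{\frac12+(M-\frac32)_+}\left(\frac N{\log N}\right)^{(1-m)_+}.
\]

\begin{theorem}\label{thm:main}
Let $\alpha,\beta>-1$.
\begin{enumerate}
\item[(i)] On every mesh with $N$ cells,
\[
\smin\lesssim N^{-(M-\frac32)_+},\qquad \kappa_2\gtrsim\Theta_N .
\]
\item[(ii)] On the mesh $X_N^*$,
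\[
\smax\asymp N^{\frac12}\left(\frac N{\log N}\right)^{(1-m)_+},\qquad \smin\asymp N^{-(M-\frac32)_+}.
\]
\end{enumerate}
Hence the infimum of $\kappa_2$ over all meshes with $N$ cells is $\asymp\Theta_N$.
\end{theorem}

\begin{theorem}\label{thm:cos}
Let $\alpha,\beta>-1$. On the cosine mesh,
\[
\smax\asymp N^{\frac12+(1-m)_+},\qquad
\smin\asymp\begin{cases}1,&M<3/4,\\ (\log N)^{-1/2},&M=3/4,\\ N^{\frac32-2M},&M>3/4.\end{cases}
\]
\end{theorem}

\begin{corollary}
For all $\alpha,\beta>-1$, the cosine mesh satisfies $\kappa_2/\Theta_N\to\infty$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:cos}, the ratio is $\gtrsim(\log N)^{1-m}$ if $m<1$. If $m\ge1$, then $M\ge1$, and the ratio is $\asymp N^{\min\{2M-3/2,\,M\}}$.
\end{proof}

We identify a polynomial $p=\sum_{j<N}c_j\varphi_j$ with its coefficient vector. Thus $\|p\|_*=(\sum c_j^2)^{1/2}$, and $H_Np$ is the vector of the cell averages of $p\omega$. Norms without a subscript are Euclidean or spectral. The reflection $x\mapsto-x$ exchanges $\alpha$ and $\beta$, reverses the rows of $H_N$ and changes the signs of some columns. Every estimate at $x=1$ therefore has a counterpart at $x=-1$.

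We use the following classical facts; see~\cite[Ch.~IV and Thm.~7.32.2]{Szego}. The leading coefficient of $\varphi_j$ is $\asymp2^j(j+1)^{-1/2}$, and
\begin{equation}\label{eq:norms}
\varphi_j(1)\asymp(j+1)^{\alpha+1},\qquad \int_{-1}^1\varphi_j^2\,\Omega\dd x\asymp\frac1{j+1}.
\end{equation}
For $0\le t\le\pi/2$,
\begin{equation}\label{eq:szego}
|\varphi_j(\cos t)|\lesssim\frac{(j+1)^{\alpha+1}}{(1+(j+1)t)^{\alpha+3/2}},\qquad
|\varphi_j'(\cos t)|\lesssim\frac{(j+1)^{\alpha+3}}{(1+(j+1)t)^{\alpha+5/2}}.
\end{equation}
By the Cauchy--Schwarz inequality and by orthogonality, respectively, every $p$ of degree less than $N$ satisfies
\begin{equation}\label{eq:pbounds}
\max_{[0,1]}|p|\lesssim N^{\alpha+3/2}\|p\|_*,\qquad \|p\|_*^2\lesssim N\int_{-1}^1p^2\,\Omega\dd x .
\end{equation}

\section{Lower bounds on arbitrary meshes}\label{sec:lower}

In this section the mesh is arbitrary. We show that many cells in a window $[\tau,2\tau]$ make $\smax$ large, while few cells make $\smin$ exponentially small in $N\tau$.

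\begin{lemma}\label{lem:many}
Let $1/N\le\tau\le\pi/4$. If $\nu$ cells are contained in $[\tau,2\tau]$, then $\smax^2\gtrsim\nu\,\tau^{2\alpha-3}$.
\end{lemma}

\begin{proof}
By~\eqref{eq:norms} and~\eqref{eq:szego}, $|\varphi_j(\cos t)-\varphi_j(1)|\lesssim(j+1)^2t^2\varphi_j(1)$ on $[0,\pi/2]$. Let $L=\max\{1,\lfloor c/\tau\rfloor\}$ with $c\in(0,1)$ small enough. Then $L\le N$, $L\asymp1/\tau$, and $\varphi_j(\cos t)\ge\varphi_j(1)/2$ for $j<L$ and $t\le2\tau$. The polynomial $p=L^{-1/2}\sum_{j<L}\varphi_j$ has $\|p\|_*=1$, and on $[\tau,2\tau]$
\[
(p\omega)(\cos t)\gtrsim L^{\alpha+3/2}\tau^{2\alpha}\asymp\tau^{\alpha-3/2}.
\]
Hence $\nu$ entries of $H_Np$ are $\gtrsim\tau^{\alpha-3/2}$.
\end{proof}

The next two proofs use the normalized Fej\'er kernel, an even trigonometric polynomial of degree $L-1$:
\begin{equation}\label{eq:fejer}
\Phi_L(t)=\left(\frac{\sin(Lt/2)}{L\sin(t/2)}\right)^2,\qquad \Phi_L(0)=1,\qquad
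0\le\Phi_L(t)\le\min\left\{1,\frac{\pi^2}{L^2\operatorname{dist}(t,2\pi\ZZ)^2}\right\}.
\end{equation}

\begin{lemma}\label{lem:few}
Let $200/N\le\tau\le\pi/4$ and $k=\lfloor N\tau/200\rfloor$. If fewer than $k-1$ cells are contained in $[\tau,2\tau]$, then $\smin\lesssim N^{\alpha+4}2^{-k}$.
\end{lemma}

\begin{proof}
At most $k$ cells meet $(\tau,2\tau)$. Let $L=\lceil16\pi/\tau\rceil$ and define a polynomial $W$ of degree at most $L-1$ by
\[
W(\cos t)=\Phi_L(t-3\tau/2)+\Phi_L(t+3\tau/2).
\]
By~\eqref{eq:fejer}, $0\le W(\cos t)\le1/32$ for $t\in[0,\pi]\setminus(\tau,2\tau)$, while $W(\cos(3\tau/2))\ge1$. Choose a nonzero polynomial $v$ of degree at most $k$ such that
\[
p=(1-x^2)\,W^k\,v(W)
\]
has zero weighted average on every cell meeting $(\tau,2\tau)$, and normalize it by $\max_{[1/2,1]}|v|=1$. The degree of $p$ is at most $2+32\pi k/\tau\le2+0.51N<N$.

By the extremal property of the Chebyshev polynomial $T_k$, we have $|v|\le T_k(3)\le8^k$ on $[0,1/32]$. Therefore $|p\omega|\le4^{-k}\Omega$ on all the remaining cells, and $\|H_Np\|\lesssim N^{1/2}4^{-k}$.

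On the other hand, $W(\cos t)$ takes every value of $[1/2,1]$ on $(\tau,2\tau)$. So $\max_{[0,1]}|p|\ge2^{-k}\sin^2\tau\gtrsim2^{-k}N^{-2}$. By~\eqref{eq:pbounds}, $\|p\|_*\gtrsim2^{-k}N^{-\alpha-7/2}$, and the claim follows.
\end{proof}

\begin{lemma}\label{lem:smin}
On every mesh, $\smin\lesssim N^{-(\alpha-3/2)_+}$.
\end{lemma}

\begin{proof}
Let $\mathbf v(t)=\omega(\cos t)\,(\varphi_j(\cos t))_{j<N}$. Suppose either that $t\in[\pi/4,\pi/2]$, or that $\alpha>3/2$ and $t\in(0,\pi/2]$. In both cases~\eqref{eq:szego} gives
\[
|\varphi_j(\cos t)|\lesssim(j+1)^{1/2}t^{-\alpha-1/2},\qquad |\varphi_j'(\cos t)|\lesssim(j+1)^{1/2}t^{-\alpha-5/2},
\]
and hence $\|\mathbf v'(t)\|\lesssim Nt^{\alpha-3/2}$.

Each row of $H_N$ is the mean of $\mathbf v$ with respect to a probability measure on the corresponding cell. If an interval $J$ contains $\nu\ge2$ cells, then two adjacent ones have total angular length at most $3|J|/\nu$. The difference of their rows has norm at least $\smin$, so
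\begin{equation}\label{eq:rows}
\smin\le\frac{3|J|}{\nu}\sup_J\|\mathbf v'\| .
\end{equation}
Take $J=[\pi/4,\pi/2]$. Either Lemma~\ref{lem:few} applies with $\tau=\pi/4$, or~\eqref{eq:rows} applies with $\nu\gtrsim N$. In both cases $\smin\lesssim1$, which settles the case $\alpha\le3/2$.

Let $\alpha>3/2$. We may assume that $\smin\ge N^{3/2-\alpha}$. If $i\ge2$ and $t_i\le\pi/2$, then~\eqref{eq:rows} with $J=[0,t_i]$ gives $i\lesssim(Nt_i)^{\alpha-1/2}$. Consequently
\begin{equation}\label{eq:count}
i+1\lesssim(1+Nt_i)^\alpha,\qquad i=0,\dots,N,
\end{equation}
the cases $i\le1$ and $t_i>\pi/2$ being trivial. Put $r=\lceil2\alpha\rceil$, $L=\lfloor(N-1)/r\rfloor$ and $p(\cos t)=(1+\cos t)\Phi_L(t)^r$. Then $\deg p<N$, and on $(0,\pi)$
\[
|(p\omega)(\cos t)|\lesssim t^{2\alpha}(1+Nt)^{-4\alpha}\le N^{-2\alpha}(1+Nt)^{-2\alpha}.
\]
By~\eqref{eq:count}, $|(H_Np)_i|\lesssim N^{-2\alpha}i^{-2}$, so $\|H_Np\|\lesssim N^{-2\alpha}$. Since $p(1)=2$, \eqref{eq:pbounds} gives $\|p\|_*\gtrsim N^{-\alpha-3/2}$. Therefore $\smin\lesssim N^{3/2-\alpha}$.
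\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
The bound for $\smin$ follows from Lemma~\ref{lem:smin} and its reflection. For the bound on $\kappa_2$, we may assume that $\alpha=m$ and that $\kappa_2\le\Theta_N$. Some entry of the first column of $H_N$ is at least $\frac12\int_{-1}^1\omega$. Thus $\smax\gtrsim1$, and $\smin\gtrsim1/\Theta_N$.

Take $\tau=\pi/4$ if $m\ge1$, and $\tau=C_1(\log N)/N$ if $m<1$. Since $\Theta_N$ is bounded by a power of $N$, we can choose $C_1=C_1(\alpha,\beta)$ so that, in both cases,
\[
\Theta_N\,N^{\alpha+4}\,2^{-\lfloor N\tau/200\rfloor}\longrightarrow0 .
\]
The conclusion of Lemma~\ref{lem:few} is then impossible for large $N$. Hence $[\tau,2\tau]$ contains $\gtrsim N\tau$ cells, and Lemma~\ref{lem:many} gives
\[
\smax\gtrsim N^{1/2}\tau^{m-1}\asymp N^{1/2}(N/\log N)^{(1-m)_+}.
\]
Dividing by the bound for $\smin$ yields $\kappa_2\gtrsim\Theta_N$.
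\end{proof}

\section{The largest singular value}\label{sec:max}

The upper bound for $\smax$ rests on an inequality of Hardy type.

\begin{lemma}\label{lem:hardy}
Every polynomial $p$ satisfies $\displaystyle\int_0^\pi(p^2\omega)(\cos t)\sin^2t\dd t\lesssim\|p\|_*^2$.
\end{lemma}

\begin{proof}
Multiply $(\lambda\Omega)'=\lambda^2\omega+\lambda'\Omega$ by $p^2$ and integrate by parts over $[-1,1]$. Since $\Omega(\pm1)=0$,
\[
\int p^2\lambda^2\omega=|\lambda'|\int p^2\Omega-2\int pp'\lambda\Omega
\le|\lambda'|\int p^2\Omega+\frac12\int p^2\lambda^2\omega+2\int(p')^2(1-x^2)\Omega .
\]
As $\lambda(\pm1)\ne0$, we have $\lambda^2+1-x^2\gtrsim1$ on $[-1,1]$. For $p=\sum c_j\varphi_j$, the Jacobi differential equation gives
\[
\int(p')^2(1-x^2)\Omega=\sum_j j(j+\alpha+\beta+3)\,c_j^2\int\varphi_j^2\Omega .
\]
Combining these facts with~\eqref{eq:norms}, we obtain
\[
\int p^2\omega\lesssim\sum(j+1)c_j^2,\qquad \int p^2\Omega\lesssim\sum(j+1)^{-1}c_j^2 .
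\]
By the Stein--Weiss theorem~\cite{SW}, a linear map with norm at most $C$ from $\ell^2(u_k)$ to $L^2(w_k)$ for $k=0,1$ has norm at most $C$ from $\ell^2(\sqrt{u_0u_1})$ to $L^2(\sqrt{w_0w_1})$. Hence $\int p^2\omega\sqrt{1-x^2}\dd x\lesssim\sum c_j^2$, which is the claim.
\end{proof}

\begin{proposition}\label{prop:max}
On a modified cosine mesh,
\[
\smax\lesssim N^{1/2}\max\left\{1,\left(\frac N{K_1+1}\right)^{1-\alpha},\left(\frac N{K_2+1}\right)^{1-\beta}\right\}.
\]
\end{proposition}

\begin{proof}
Let $\|p\|_*=1$ and $d=H_Np$. Note that $t_1\asymp(K_1+1)/N$ and $\pi-t_{N-1}\asymp(K_2+1)/N$. For $1<i<N$ we have $h_i\asymp N^{-1}\sin t$ throughout $[t_{i-1},t_i]$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:hardy},
\[
\sum_{i=2}^{N-1}d_i^2\lesssim N\int_{t_1}^{t_{N-1}}(p\omega)^2(\cos t)\dd t
\lesssim N\max_{[t_1,t_{N-1}]}\frac{\omega(\cos t)}{\sin^2t}
\lesssim N\max\{1,\,t_1^{2\alpha-2},\,(\pi-t_{N-1})^{2\beta-2}\}.
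\]
For the first cell, $h_1\asymp t_1^2$ and $t_1\ge1/N$. We use~\eqref{eq:pbounds} on $[0,1/N]$, and Cauchy--Schwarz with Lemma~\ref{lem:hardy} on $[1/N,t_1]$. This gives
\[
h_1|d_1|\lesssim N^{\alpha+3/2}\int_0^{1/N}t^{2\alpha+1}\dd t+\left(\int_{1/N}^{t_1}t^{2\alpha}\dd t\right)^{1/2}\lesssim N^{1/2}t_1^{\alpha+1},
\]
because $t^{2\alpha}\le Nt^{2\alpha+1}$ in the second integral. Thus $|d_1|\lesssim N^{1/2}t_1^{\alpha-1}$. The last cell is treated by reflection.
\end{proof}

\section{The inverse matrix}\label{sec:inverse}

\subsection{A contour representation}

The first lemma holds on any mesh with $N\ge2$. Let $\psi_i$ be the polynomial of degree less than $N$ such that $\int_{s_k}\psi_i\omega$ equals $1$ for $k=i$ and $0$ otherwise. Then
\begin{equation}\label{eq:inv}
H_N^{-1}d=\sum_ih_id_i\psi_i .
\end{equation}
Let $Q$ be a polynomial of degree $N-1$ with zeros $x_1,\dots,x_{N-1}$ and leading coefficient $q$. Extend $\omega$ and $\Omega$ analytically to $D=\CC\setminus((-\infty,-1]\cup[1,\infty))$. For $\tau\in(0,\pi)$, the curve $\Gamma_\tau=\{\cos(\tau+\ii u):u\in\RR\}$ lies in $D$ and meets the real axis only at $\cos\tau$. We orient it upward and put
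\[
E_\tau(x)=\frac1{2\pi\ii}\int_{\Gamma_\tau}\frac{\dd z}{\Omega(z)Q(z)(z-x)},\qquad
I_\tau=\frac1{2\pi\ii}\int_{\Gamma_\tau}\frac{\dd z}{\Omega(z)Q(z)} .
\]
The integrals converge absolutely, since $|\Omega Q|$ grows like $|z|^{N+1+\alpha+\beta}$.

\begin{lemma}\label{lem:contour}
If $t_{i-1}<\tau<t_i$, then
\begin{equation}\label{eq:psi}
\psi_i=\lambda QE_\tau+(1-x^2)(QE_\tau)'\qquad\text{on }\CC\setminus\Gamma_\tau ,
\end{equation}
and the coefficient of $x^{N-1}$ in $\psi_i$ is $(N+\alpha+\beta)\,q\,I_\tau$.
\end{lemma}

\begin{proof}
Define $F=\Omega QE_\tau$ to the left of $\Gamma_\tau$ and $F=1+\Omega QE_\tau$ to its right. By the Sokhotski--Plemelj formula, the left boundary value of $E_\tau$ exceeds the right one by $1/(\Omega Q)$. So $F$ extends analytically to $D$. The right-hand side of~\eqref{eq:psi} is analytic off $\Gamma_\tau$ and equals $F'/\omega$ on $D\setminus\Gamma_\tau$. It therefore extends to an entire function $\psi$.

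For real $x<-1$, Cauchy's theorem shows that $E_\tau(x)$ does not depend on $\tau\in(t_{i-1},t_i)$. Hence neither does $\psi$. Fix two such values of $\tau$. The two curves have different asymptotic directions, so every $x$ of large modulus is at distance at least $c|x|$ from one of them, for some $c>0$. For that curve $E_\tau(x)=O(|x|^{-1})$ and $E_\tau'(x)=O(|x|^{-2})$. Thus $\psi(x)=O(|x|^{N-1})$, and $\psi$ is a polynomial of degree less than $N$.

The function $\Omega Q$ is continuous on $[-1,1]$ and vanishes at $x_0,\dots,x_N$. So $F(x_k)=1$ for $k<i$ and $F(x_k)=0$ for $k\ge i$. Since $F'=\psi\omega$, we get $\psi=\psi_i$. Finally, $xE_\tau(x)\to-I_\tau$ and $x^2E_\tau'(x)\to I_\tau$ as $x\to+\infty$. Substitution in~\eqref{eq:psi} gives the coefficient of $x^{N-1}$.
\end{proof}

\subsection{The node polynomial}

From now on the mesh is a modified cosine mesh. With $\theta_k=k\pi/n$ and $U_{n-1}(\cos\zeta)=\sin n\zeta/\sin\zeta$, we take
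\[
Q(x)=U_{n-1}(x)R_1(x)R_2(-x),\qquad
R_l(x)=\frac{\prod_{k=\delta_l+K_l+1}^{\delta_l+2K_l}(x-\cos\theta_{k+1/2})}{\prod_{k=1}^{\delta_l+K_l}(x-\cos\theta_k)} .
\]
For $t\in[0,\pi]$ and a pair $a=(a_1,a_2)$, write
\[
\rho_1(t)=t+\frac1n,\qquad\rho_2(t)=\pi-t+\frac1n,\qquad\rho^a=\rho_1^{a_1}\rho_2^{a_2}.
\]
In exponents of $\rho$, a scalar $c$ stands for $(c,c)$, and $\gamma=(\alpha,\beta)$, $\delta=(\delta_1,\delta_2)$. Let $\mathcal S$ be the set of complex numbers at distance at least $\frac\pi{6n}$ from $\frac\pi{2n}\ZZ$.

\begin{lemma}\label{lem:Q}
There is an absolute constant $B>0$ such that, with $\eta=(B\varepsilon_1,B\varepsilon_2)$,
\begin{equation}\label{eq:Qup}
|Q(\cos t)|+\frac1n\left|\frac{\mathrm d}{\mathrm dt}Q(\cos t)\right|\lesssim\rho^{-1-2\delta-\eta}(t),\qquad t\in[0,\pi],
\end{equation}
and, for $\zeta=\tau+\ii u$ with $\tau\in\mathcal S\cap(0,\pi)$ and $u\in\RR$,
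\begin{equation}\label{eq:Qlow}
\left|\frac{\sin\zeta}{(\Omega Q)(\cos\zeta)}\right|\lesssim e^{-n|u|/2}\rho^{2\delta-2\gamma-\eta}(\tau).
\end{equation}
\end{lemma}

\begin{proof}
We first show that, for $\zeta=t+\ii u\in\mathcal S$ with $0\le t\le\pi$,
\begin{equation}\label{eq:R}
\rho_1(t)^{\eta_1}\lesssim|R_1(\cos\zeta)|\,|\sin(\zeta/2)|^{2\delta_1}\lesssim\rho_1(t)^{-\eta_1}.
\end{equation}
If $|\zeta|\ge n^{-1/2}$, then $|\sin(\zeta/2)|\ge n^{-1/2}/\pi$. Each of the $O(\log n)$ linear factors in $R_1(\cos\zeta)$ equals $-2\sin^2(\zeta/2)\,(1+O(n^{-1}\log^2n))$. So the middle term of~\eqref{eq:R} is $\asymp1$, which suffices.

Let $|\zeta|<n^{-1/2}$, $w=n\zeta/\pi$ and $K=K_1$. The distance of $w$ from $\frac12\ZZ$ is at least $1/6$. Each factor $|\cos\zeta-\cos\theta_k|$, with $k$ an integer or a half-integer, is comparable to $n^{-2}|w-k||w+k|$ with absolute constants. The first $\delta_1$ factors of the denominator are each $\asymp|\sin(\zeta/2)|^2$. This proves~\eqref{eq:R} if $\varepsilon_1=0$.

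If $\varepsilon_1>0$, then $K>\delta_1$ for large $N$. There remain $K$ factors in the numerator and $K$ in the denominator, so the powers of $n$ cancel. Each group gives two products $\prod_{j=1}^K|w-w_j|$, where the $w_j$ form a progression of step one in $\frac12\ZZ\cap[-3K,3K]$. Every such product satisfies
\[
(42e)^{-K}(|w|+K)^K\le\prod_{j=1}^K|w-w_j|\le3^K(|w|+K)^K .
\]
The upper bound is immediate, and so is the lower bound when $|w|\ge6K$. When $|w|<6K$, the $j$-th smallest factor is at least $\max\{1/6,(j-1)/2\}\ge j/6$. The product is then at least $K!/6^K\ge(K/(6e))^K$, and $K\ge(|w|+K)/7$. It follows that the middle term of~\eqref{eq:R} and its reciprocal are $\lesssim e^{BK/2}$ for an absolute constant $B$. Since $\rho_1(t)\le2n^{-1/2}$, we have $e^{BK/2}\le n^{\eta_1/2}\lesssim\rho_1(t)^{-\eta_1}$. This proves~\eqref{eq:R}.

Applying the same estimate to $R_2$ at $\pi-\zeta$, we obtain
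\begin{equation}\label{eq:Qtwo}
\rho^\eta(t)\lesssim\frac{|Q(\cos\zeta)|}{|\sin n\zeta|}\,|\sin(\zeta/2)|^{1+2\delta_1}|\cos(\zeta/2)|^{1+2\delta_2}\lesssim\rho^{-\eta}(t).
\end{equation}
Given a real $t\in[0,\pi]$, surround it by a rectangle whose boundary lies in $\mathcal S$ and at distance $\asymp1/n$ from $t$. On this boundary $|Q(\cos\zeta)|\lesssim\rho^{-1-2\delta-\eta}(t)$, by~\eqref{eq:Qtwo} and the symmetry of $Q(\cos\zeta)$ about $0$ and $\pi$. Cauchy's integral formula gives~\eqref{eq:Qup}.

For~\eqref{eq:Qlow}, note that $|\sin n\zeta|^2\ge\frac14+\sinh^2nu\gtrsim e^{2n|u|}$ and that $|\Omega(\cos\zeta)|$ is a constant multiple of $|\sin(\zeta/2)|^{2\alpha+2}|\cos(\zeta/2)|^{2\beta+2}$. By~\eqref{eq:Qtwo}, the left-hand side of~\eqref{eq:Qlow} is
\[
\lesssim e^{-n|u|}\rho^{-\eta}(\tau)\,|\sin(\zeta/2)|^{2\delta_1-2\alpha}|\cos(\zeta/2)|^{2\delta_2-2\beta}.
\]
From $|\sin(\zeta/2)|^2=\sin^2(\tau/2)+\sinh^2(u/2)$ we get
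\[
1\lesssim\frac{|\sin(\zeta/2)|}{\rho_1(\tau)}\lesssim(1+n|u|)e^{|u|/2},
\]
and the same holds for $|\cos(\zeta/2)|/\rho_2(\tau)$. For large $n$, any fixed power of either ratio is $\lesssim e^{n|u|/4}$. This proves~\eqref{eq:Qlow}.
\end{proof}

\subsection{Reduction to a matrix of logarithmic size}

We partition $[0,\pi]$ into the intervals, some possibly empty,
\[
J_j=\{t:\ 2^j\le\rho_2(t)/\rho_1(t)<2^{j+1}\},\qquad j\in\ZZ,\quad|j|\le\log_2n+3 .
\]
Put $r_j=2^{-|j|}$, and let $l(j)=1$ for $j\ge0$ and $l(j)=2$ for $j<0$. Then $|J_j|\lesssim r_j$, and $\rho^a\asymp r_j^{a_{l(j)}}$ on $J_j$ for any fixed pair $a$. We take
\begin{equation}\label{eq:ab}
a_l=\gamma_l+2-2\delta_l-\eta_l,\qquad b_l=\tfrac32+2\delta_l-2\gamma_l-2\eta_l,
\end{equation}
and define a matrix $A$, with $O(\log n)$ rows and columns, by
\[
A_{jk}=\frac{r_j^{a_{l(j)}}r_k^{b_{l(k)}}}{\Delta_{jk}},\qquad
\Delta_{jk}=\begin{cases}\max\{r_j,r_k\}^2,&l(j)=l(k),\\1,&l(j)\ne l(k).\end{cases}
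\]

Let $\Lambda$ be either of the lattices $\frac\pi{6n}+\frac\pi{2n}\ZZ$ and $\frac\pi{3n}+\frac\pi{2n}\ZZ$, both contained in $\mathcal S$. Choose $\tau_i\in\Lambda\cap(t_{i-1},t_i)$ for each $i$, and let
\[
Y=\{t\in[0,\pi]:\ \operatorname{dist}(t,\Lambda)\ge\pi/(12n)\}.
\]
The two sets $Y$ obtained from the two lattices cover $[0,\pi]$.

\begin{lemma}\label{lem:cauchy}
For $u\in\RR$ and $y\in\CC^N$, let
\[
f_{u,y}(t)=\sum_{i=1}^N\frac{y_i\,\rho^{b-1/2}(\tau_i)}{\cos t-\cos(\tau_i+\ii u)} .
\]
Then
\[
\big\|\rho^{a-1/2}\big(|f_{u,y}|+n^{-1}|f_{u,y}'|\big)\big\|_{L^2(Y)}\lesssim\sqrt n\,(1+n|u|)\,\|A\|\,\|y\| .
\]
\end{lemma}

\begin{proof}
Write $\zeta_i=\tau_i+\ii u$. It suffices to prove that, for any coefficient vector $z$, the function $f(t)=\sum_{\tau_i\in J_k}z_i/(\cos t-\cos\zeta_i)$ satisfies
\begin{equation}\label{eq:block}
\big\||f|+n^{-1}|f'|\big\|_{L^2(Y\cap J_j)}\lesssim\sqrt n\,(1+n|u|)\frac{\sqrt{r_jr_k}}{\Delta_{jk}}\|z\| .
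\end{equation}
Indeed, let $y^{(k)}$ be the part of $y$ with $\tau_i\in J_k$. By~\eqref{eq:block}, the norm in the statement, restricted to $Y\cap J_j$, is $\lesssim\sqrt n(1+n|u|)\sum_kA_{jk}\|y^{(k)}\|$. We then square and sum over $j$.

Set $g_i^\pm(t)=\cot\frac{\zeta_i\pm t}2$. We use the identities
\begin{equation}\label{eq:cot}
\frac{2\sin\zeta_i}{\cos t-\cos\zeta_i}=g_i^-+g_i^+,\qquad\frac{2\sin t}{\cos t-\cos\zeta_i}=g_i^--g_i^+,
\end{equation}
and the inequalities
\[
|\sin\zeta|\ge|\sin\operatorname{Re}\zeta|,\qquad|\cot\zeta|\le\frac1{|\sin\operatorname{Re}\zeta|},\qquad
\sin\frac{\tau_i+t}2\ge\left|\sin\frac{\tau_i-t}2\right|\ge\frac{|\tau_i-t|}\pi .
\]

Suppose first that $|j-k|\ge2$. Let $t\in J_j$ and $\tau_i\in J_k$, and call these two points $t'<t''$. Then
\[
(\pi+2/n)(t''-t')=\rho_2(t')\rho_1(t'')-\rho_1(t')\rho_2(t'')\ge\tfrac12\rho_2(t')\rho_1(t'')\asymp\Delta_{jk}^{1/2}.
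\]
Hence $|\cos t-\cos\zeta_i|\gtrsim(t-\tau_i)^2\gtrsim\Delta_{jk}$. On $Y$ we have $|g_i^\pm|\lesssim n$. By the second identity in~\eqref{eq:cot}, differentiating a term of $f$ therefore multiplies it by $O(n)$. Since $J_k$ contains $\lesssim nr_k$ points $\tau_i$ and $|J_j|\lesssim r_j$, the Cauchy--Schwarz inequality gives~\eqref{eq:block}.

Suppose now that $|j-k|\le1$. Then $\sqrt{r_jr_k}/\Delta_{jk}\asymp1/r_k$ and $|\sin\zeta_i|\gtrsim r_k$. By the first identity in~\eqref{eq:cot}, it is enough to show that, for all $z\in\CC^N$,
\begin{equation}\label{eq:hilbert}
\Big\|\sum_iz_ig_i^\pm\Big\|_{L^2(Y)}+\frac1n\Big\|\sum_iz_i(g_i^\pm)'\Big\|_{L^2(Y)}\lesssim\sqrt n\,(1+n|u|)\|z\| .
\end{equation}
Let $\tilde g_i^\pm$ denote $g_i^\pm$ with $u=1/n$. For $\operatorname{Im}\zeta>0$ we have $\cot(\zeta/2)=-\ii(1+2\sum_{\nu\ge1}e^{\ii\nu\zeta})$. Parseval's identity gives
\[
\Big\|\sum_iz_i\tilde g_i^\pm\Big\|_{L^2(-\pi,\pi)}^2\lesssim\sum_{\nu\ge0}e^{-2\nu/n}\Big|\sum_iz_ie^{\ii\nu\tau_i}\Big|^2\lesssim n\|z\|^2,
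\]
because the sum of $|\sum_iz_ie^{\ii\nu\tau_i}|^2$ over any $4n$ consecutive values of $\nu$ equals $4n\|z\|^2$. Moreover, since $\cot'=-1/\sin^2$,
\[
|g_i^\pm(t)-\tilde g_i^\pm(t)|+\frac1n|(g_i^\pm)'(t)|\lesssim\frac{1+n|u|}{n(t-\tau_i)^2}.
\]
The kernel $n^{-1}(t-\tau_i)^{-2}$ has sum over $i$ equal to $O(n)$ for $t\in Y$, and integral over $Y$ equal to $O(1)$ for each $i$. By Schur's test, its norm from $\ell^2$ to $L^2(Y)$ is $O(\sqrt n)$. This proves~\eqref{eq:hilbert}.
\end{proof}

\begin{proposition}\label{prop:inv}
On a modified cosine mesh, $\|H_N^{-1}\|\lesssim\|A\|$.
\end{proposition}

\begin{proof}
Let $p=H_N^{-1}d$. Fix one of the two lattices and put $\mathcal E(t)=\sum_ih_id_iE_{\tau_i}(\cos t)$. By~\eqref{eq:inv} and~\eqref{eq:psi}, for $t\in Y$,
\[
p(\cos t)=(\lambda Q)(\cos t)\,\mathcal E(t)-\sin t\,\frac{\mathrm d}{\mathrm dt}\big(Q(\cos t)\mathcal E(t)\big).
\]
Using~\eqref{eq:Qup}, $\rho_1\rho_2\gtrsim1/n$ and $\sin t\lesssim\rho_1\rho_2$, we find
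\begin{equation}\label{eq:pE}
\rho^{\gamma+3/2}(t)\,|p(\cos t)|\lesssim n\,\rho^{a-1/2}(t)\big(|\mathcal E(t)|+n^{-1}|\mathcal E'(t)|\big).
\end{equation}

Next, $h_i\lesssim n^{-1}\rho^{1-\eta}(\tau_i)$ for all $i$. For $1<i<N$ this follows from $h_i\asymp n^{-1}\sin\tau_i$. For $i=1$ it follows from $h_1\lesssim(K_1+1)^2n^{-2}\lesssim n^{\eta_1/2-2}$ and $n^{-1}\le\rho_1(\tau_1)\le n^{-1/2}$. The case $i=N$ is symmetric. Parametrizing $\Gamma_{\tau_i}$ by $u$ and using~\eqref{eq:Qlow}, we can therefore write
\[
\mathcal E(t)=\frac1n\int_\RR e^{-n|u|/2}f_{u,y(u)}(t)\dd u,\qquad|y_i(u)|\lesssim|d_i|,
\]
where $y(u)$ does not depend on $t$. By~\eqref{eq:pE}, Minkowski's integral inequality and Lemma~\ref{lem:cauchy},
\[
\|\rho^{\gamma+3/2}p(\cos\cdot)\|_{L^2(Y)}\lesssim\sqrt n\,\|A\|\|d\|\int_\RR e^{-n|u|/2}(1+n|u|)\dd u\lesssim n^{-1/2}\|A\|\|d\| .
\]
Adding the estimates for the two lattices gives the same bound on $[0,\pi]$. Since $\Omega(\cos t)\sin t\lesssim\rho^{2\gamma+3}(t)$, the second inequality in~\eqref{eq:pbounds} yields $\|p\|_*\lesssim\|A\|\|d\|$.
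\end{proof}

\subsection{Proofs of the main results}

Split $A$ into four blocks $A^{ll'}$ according to the values $l=l(j)$ and $l'=l(k)$, and put
\[
\Sigma(c)=\Big(\sum_{0\le j\le\log_2n+3}4^{-cj}\Big)^{1/2}\asymp
\begin{cases}1,&c>0,\\ \sqrt{\log N},&c=0,\\ N^{-c},&c<0.\end{cases}
\]
The off-diagonal blocks have rank one, and
\begin{equation}\label{eq:cross}
\|A^{ll'}\|\le\Sigma(a_l)\Sigma(b_{l'}),\qquad l\ne l'.
\end{equation}
Replacing the indices by their absolute values, the entries of a diagonal block are
\begin{equation}\label{eq:diag}
A^{ll}_{jk}=2^{-a_lj-b_lk+2\min\{j,k\}} .
\end{equation}
If
\begin{equation}\label{eq:good}
a_l>0,\qquad b_l>0,\qquad a_l+b_l\ge2,
\end{equation}
these entries are at most $2^{-\min\{a_l,b_l\}|j-k|}$, and so $\|A^{ll}\|\lesssim1$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
By~\eqref{eq:ab}, $a_l+b_l=\frac72-\gamma_l-3\eta_l$. Suppose that $\gamma_l\le3/2$. The choice~\eqref{eq:choice} gives
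\[
(a_l,b_l)=\begin{cases}(\gamma_l+2-\eta_l,\ \frac32-2\gamma_l-2\eta_l),&\gamma_l<3/4,\\
(\gamma_l-\eta_l,\ \frac72-2\gamma_l-2\eta_l),&3/4\le\gamma_l\le3/2,\end{cases}
\]
where $\eta_l=B\varepsilon$ if $\gamma_l<1$ and $\eta_l=0$ otherwise. We can thus fix $\varepsilon\in(0,1]$ so small that~\eqref{eq:good} holds for each $l$ with $\gamma_l\le3/2$.

Suppose that $\xi=\gamma_l-3/2>0$. Then $\eta_l=0$, $a_l=\gamma_l-2\lfloor\gamma_l/2\rfloor\in[0,2)$ and $b_l=2-\xi-a_l>-\xi$. The exponent in~\eqref{eq:diag} equals
\[
\xi j-(a_l+\xi)(j-k)\quad\text{if }j\ge k,\qquad\xi k-(b_l+\xi)(k-j)\quad\text{if }k\ge j .
\]
Both $a_l+\xi$ and $b_l+\xi$ are positive, so $\|A^{ll}\|\lesssim N^\xi$.

If $M\le3/2$, all $a_l$ and $b_l$ are positive, and the right-hand side of~\eqref{eq:cross} is bounded. If $M>3/2$, then $a_l\ge0$ and $b_l>3/2-M$ for both values of $l$, and it is $o(N^{M-3/2})$. In all cases $\|A\|\lesssim N^{(M-3/2)_+}$.

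Propositions~\ref{prop:inv} and~\ref{prop:max} now give
\[
\smin\gtrsim N^{-(M-3/2)_+},\qquad\smax\lesssim N^{1/2}(N/\log N)^{(1-m)_+}.
\]
The reverse inequalities follow from part~(i) and $\smax=\kappa_2\smin$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cos}]
The cosine mesh is the case $\delta_l=\varepsilon_l=0$. The upper bound for $\smax$ is Proposition~\ref{prop:max}. The lower bound follows from Lemma~\ref{lem:many} with $\tau=\pi/N$ and with $\tau=\pi/4$, and from reflection.

Here $a_l=\gamma_l+2>0$ and $b_l=\frac32-2\gamma_l$. If $\gamma_l<3/4$, then~\eqref{eq:good} holds. Otherwise the entries~\eqref{eq:diag} are at most $2^{-\gamma_lj}2^{-b_lk}$, so $\|A^{ll}\|\lesssim\Sigma(b_l)$. Together with~\eqref{eq:cross} and Proposition~\ref{prop:inv}, this gives
\[
\|H_N^{-1}\|\lesssim\Sigma(\tfrac32-2M).
\]

For the reverse inequality we assume that $\alpha=M$ and estimate the last row of $H_N^{-1}$. Apply Lemma~\ref{lem:contour} with $Q=U_{N-1}$, $q=2^{N-1}$ and $\tau=(i-\frac12)\pi/N\le\pi/2$. Since $\sin N(\tau+\ii u)=\pm\cosh Nu$, the substitution $v=Nu$ gives
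\[
2\pi N\omega(\cos\tau)\,|I_\tau|=\left|\int_\RR\frac{\omega(\cos\tau)}{\omega(\cos(\tau+\ii v/N))}\,\frac{\dd v}{\cosh v}\right|.
\]
The logarithmic derivative of $\omega(\cos\zeta)$ is $\alpha\cot(\zeta/2)-\beta\tan(\zeta/2)$, whose modulus is at most $C/\tau$ on the line $\operatorname{Re}\zeta=\tau$. So the quotient of weights differs from $1$ by at most $e^{C|v|/(N\tau)}-1$. As $\int_\RR\mathrm dv/\cosh v=\pi$, there is $C_2=C_2(\alpha,\beta)$ such that the right-hand side is at least $\pi/2$ whenever $N\tau\ge C_2$.

By~\eqref{eq:inv}, $[H_N^{-1}]_{N,i}$ is the coefficient of $x^{N-1}$ in $h_i\psi_i$ divided by the leading coefficient of $\varphi_{N-1}$. Since $h_i\asymp\tau/N$, for $C_2/N\le\tau\le\pi/2$ we get
\[
|[H_N^{-1}]_{N,i}|\asymp N^{3/2}h_i|I_\tau|\gtrsim N^{-1/2}\tau^{1-2M}.
\]
Summing the squares,
\[
\|H_N^{-1}\|^2\gtrsim\int_{C_2/N}^{\pi/2}\tau^{2-4M}\dd\tau\asymp\Sigma(\tfrac32-2M)^2 .
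\]
Thus $1/\smin\asymp\Sigma(\frac32-2M)$, as claimed.
\end{proof}

\section{Further results}\label{sec:further}

The logarithmic boundary layer of $X_N^*$ cannot be avoided.

\begin{corollary}\label{cor:layer}
Let $\alpha=m<1$, and suppose that a mesh satisfies $\kappa_2\le C_0\Theta_N$. For $1/N\le\tau\le\pi/4$, the number $\nu$ of its cells contained in $[\tau,2\tau]$ satisfies
\[
\nu\lesssim C_0^2\,N\tau\left(\frac{N\tau}{\log N}\right)^{2-2\alpha}.
\]
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main}(i), $\smax=\kappa_2\smin\lesssim C_0N^{1/2}(N/\log N)^{1-\alpha}$. Now apply Lemma~\ref{lem:many}.
\end{proof}

In particular, if $m<1$, no sequence of meshes with $\max_i(t_i-t_{i-1})=O(1/N)$ has optimal order. Indeed, such meshes have $\nu\ge1$ for some $\tau\asymp1/N$, where the bound of Corollary~\ref{cor:layer} tends to zero.

We next show that the symbol imposes no restriction on the conditioning beyond Theorem~\ref{thm:main}. The notation $\{H_N\}_N\sim_\sigma f$ means that, for every $F\in C_c(\RR)$, the mean of $F$ over the singular values of $H_N$ tends to the mean of $F(|f|)$ over the domain of $f$. By~\cite[Thm.~2.1]{GNS2}, the cosine mesh satisfies $\{H_N\}_N\sim_\sigma\sqrt{\kappa^{\cos}}$, where
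\begin{equation}\label{eq:symbol}
\kappa^{\cos}(y,\theta)=2^{2\alpha+2\beta+1}\Big(\cos\frac{\pi y}2\Big)^{2\alpha-3}\Big(\sin\frac{\pi y}2\Big)^{2\beta-3}\,\frac{\sin^2(\theta/2)}{|\theta|^3},\qquad(y,\theta)\in(0,1)\times[-\pi,\pi].
\end{equation}

\begin{corollary}\label{cor:symbol}
There is $C=C(\alpha,\beta)$ with the following property. For any real sequence $\Xi_N\ge C\Theta_N$, there are meshes on which $\kappa_2(H_N)=\Xi_N$ for all large $N$ and $\{H_N\}_N\sim_\sigma\sqrt{\kappa^{\cos}}$.
\end{corollary}

\begin{proof}
Choose $C$ so that $\kappa_2\le C\Theta_N$ on $X_N^*$. In this mesh, let $i=\lfloor N/2\rfloor$ and move $x_{i-1}$ and $x_{i+1}$ continuously toward $x_i$. Rows $i$ and $i+1$ tend to the same vector, so $\smin\to0$, while $\smax\gtrsim1$. By continuity, $\kappa_2=\Xi_N$ at some position.

The resulting matrix and the matrix $H_n$ of $X_n^{\cos}$ have a common submatrix, obtained from each by deleting $O(\log N)$ rows and columns. By interlacing, their singular value counting functions differ uniformly by $O(\log N)$. Since $n-N$ is constant, the two sequences have the same distribution.
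\end{proof}

\section{Interpretation of the results}\label{sec:interp}

The table lists the orders of $\kappa_2$ given by Theorems~\ref{thm:main} and~\ref{thm:cos} for some symmetric weights.
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{l|ccccc}
\alpha=\beta&-1/2&0&1/2&1&2\\ \hline
\text{cosine mesh}&N^2&N^{3/2}&N&N&N^3\\
\text{optimal order}&N^2/(\log N)^{3/2}&N^{3/2}/\log N&N/\sqrt{\log N}&N^{1/2}&N
\end{array}
\]
The last column is the case tested numerically in~\cite{GNS2}. For it, $X_N^*$ consists of $\pm1$ and the points $\cos\frac{k\pi}{N+4}$, $k=3,\dots,N+1$.

The Toeplitz analogy associates a zero of order $r$ of the symbol with a smallest singular value of order $N^{-r}$. By~\eqref{eq:symbol}, $\sqrt{\kappa^{\cos}}$ is bounded away from zero if $M\le3/2$, and otherwise its highest order of vanishing is $M-3/2$. The analogy thus predicts $\smin\asymp N^{-(M-3/2)_+}$. Theorem~\ref{thm:main} shows that this order is an upper bound on every mesh and is attained on $X_N^*$. On the cosine mesh, however, the prediction is correct only for $M<3/4$. For $3/4\le M\le3/2$, the inverses $H_N^{-1}$ are unbounded even though the symbol has a positive lower bound.

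\section{Conclusions}\label{sec:concl}

For all fixed $\alpha,\beta>-1$, the best condition number that a partition of $[-1,1]$ can give to the unscaled matrix $H_N$ has order $\Theta_N$. The cosine mesh has algebraic conditioning but always misses this order, and changing $O(\log N)$ nodes closes the gap without changing the singular value distribution.

Our estimates concern orders only, and we do not know whether the infimum of $\kappa_2/\Theta_N$ has a limit. The lower bound also uses the fact that the cells form a partition. The corresponding problem for the overlapping interval families of~\cite{BS,GNS3} is not addressed here.

\end{document}
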